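# Three censored subjects identify independence exactly under proportional censoring

Claude

*Autonomous unpublished manuscript*

**Abstract** The censored cumulative residual utility of Zhang, Yin, Liu and Wu compares subjects three at a time, with the help of two Kaplan–Meier curves. We ask whether the curves can be discarded, so that only the orderings and censoring statuses within triples are used. For complete data this is impossible, because a rank characterization of independence needs four observations. We show that censoring can lower this number. Triples characterize independence if and only if the censoring hazard is a positive multiple of the marginal failure hazard. Otherwise four subjects are necessary and sufficient. In the proportional case we give an explicit utility in which two proportions replace the two curves, and we prove its sure screening property. If covariate values are retained, two subjects suffice exactly when the censoring distribution has no gap.

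**Keywords** Cumulative residual · Koziol–Green model · Model-free screening · Rank pattern · Survival data

## 1 Introduction

Marginal screening ranks a large number of covariates by their association with a response (Fan and Lv 2008). A model-free screening utility should vanish only under independence. Rank utilities are attractive because they need no moment conditions, and a basic measure of their complexity is the number of subjects that they compare at once.

For complete data the smallest possible number is known. Hoeffding (1948) used five observations. Yanagimoto (1970) showed that four suffice for absolutely continuous laws and that three do not. Král' and Pikhurko (2013) extended the sufficiency of four to all laws with continuous margins, and Bergsma and Dassios (2014) developed a four-point sign covariance. Chan et al. (2020) and Baringhaus and Grübel (2026) studied further four-point statistics, while Grünewald and Huang (2026) and Bergsma and Dassios (2026) treated arbitrary ties.

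For censored data, Edelmann et al. (2022) applied inverse probability weighting to distance covariance, Fernández et al. (2023) proposed a kernel log-rank test, and Li et al. (2024) constructed a smoothed statistic of degree five. Zhang et al. (2018) introduced censored cumulative residual independent screening (CCRIS), an analogue of Hoeffding's statistic. The leading term of their utility is a U-statistic of degree three whose kernel contains the survival functions of the failure and censoring times.

It is natural to ask whether triples alone can do the work of CCRIS. Yanagimoto's theorem suggests that they cannot, but the answer turns out to depend on the censoring law. First, triples suffice if and only if censoring follows the proportional hazards model of Koziol and Green (1976). Any positive amount of such censoring breaks the four-point bound. Second, in that model a single cumulative residual utility detects every dependence, with ties in the covariate allowed. Third, for any censoring law with dropouts, the dependence that triples can miss is bounded in terms of the departure from proportionality. We also solve the corresponding problem in which covariate values are retained.

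Two earlier results are close in spirit. The Koziol–Green model is characterized by independence of the observed time and the censoring indicator (Sethuraman 1965; Kella 2022), and our utility exploits this property. Csörgő and Faraway (1998) found that in this model a censored sample can estimate a distribution function better than a complete one. Neither result involves a covariate or rank patterns.

Section 2 defines the problem and the utility. Section 3 states the results, Sect. 4 gives examples, and Sect. 5 discusses limitations. Proofs are in the Appendix.

## 2 Screening procedures

Let $T$ be a finite failure time, $Z$ a real covariate, and $C$ a censoring time independent of $(T,Z)$. The study ends at $\tau\in(0,\infty]$, so that $C\le\tau$. Write $X=T\wedge C$, $H(t)=P(T>t)$ and $G(t)=P(C\ge t)$. The *status* of a subject is survivor if $X=\tau$, dropout if $C<T\wedge\tau$, and failure otherwise. Let $D$ be the dropout indicator. We call $Z$ *null* if it is independent of $T\wedge\tau$, the part of $T$ that the study can reveal. Censoring is *proportional* if
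$$G=H^\beta\ \text{ on }[0,\tau)\quad\text{for some }\beta\in(0,\infty).$$
This restricts only the marginal laws of $T$ and $C$.

Consider $m$ independent subjects. Their *outcome pattern* consists of their statuses and the ordering of $X_1,\dots,X_m$. Their *covariate pattern* is the ordering of $Z_1,\dots,Z_m$. Both orderings record ties. For given $H$ and $G$, let $m_{\rm rank}$ be the least $m$ such that, for every joint law of $(T,Z)$, independence of the two patterns implies that $Z$ is null. Define $m_{\rm val}$ in the same way, with the vector $(Z_1,\dots,Z_m)$ in place of the covariate pattern.

We measure dependence by
$$d(t,z)=\mathrm{Cov}\{I(T>t),I(Z<z)\},\qquad \nu=E\{G(X)^2d(X,Z)^2\}.$$
When $H(\tau)=0$, $d$ is exactly the cumulative residual of Zhang et al. (2018), and their utility is $E\{d(X,Z)^2\}$. When $H(\tau)>0$, their weighted formula omits the survivors and equals $-H(\tau)P(Z<z)$ under independence, so we use the covariance throughout.

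Put $q=P(X=\tau)$ and $\kappa=P(D=1\mid X<\tau)$. Our residual, its cumulative version and the resulting utility are
$$\xi(t)=(\kappa-D)I(X\ge t)-\kappa q,\qquad r(t,z)=E\{\xi(t)I(Z<z)\},$$
$$\omega=E\{r(0,Z)^2\}+E\{r(X,Z)^2\}.$$
The first term of $\omega$ is a two-sample functional of the type of Lehmann (1951), comparing the covariates of dropouts with those of the other subjects. Expanding the squares gives
$$\omega=E\big[\{\xi_1(0)\xi_2(0)+\xi_1(X_3)\xi_2(X_3)\}\,I(Z_1<Z_3,\ Z_2<Z_3)\big].\tag{1}$$
The factor in braces is a function of the outcome pattern, and $\kappa$ and $q$ are determined by the status probabilities. Thus $\omega$ depends only on the pattern probabilities of three subjects.

With $n$ subjects and $p_n$ covariates, let $\omega_k$ and $\nu_k$ refer to the $k$th covariate. Let $\hat\kappa$ and $\hat q$ be the sample proportions, with $0/0=0$, and define
$$\hat r_k(t,z)=n^{-1}\sum_{i=1}^n\{(\hat\kappa-D_i)I(X_i\ge t)-\hat\kappa\hat q\}I(Z_{ik}<z),$$
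$$\hat\omega_k=n^{-1}\sum_{j=1}^n\{\hat r_k(0,Z_{jk})^2+\hat r_k(X_j,Z_{jk})^2\}.$$
For a threshold $t_n$, we estimate the set $\mathcal A$ of active covariates by $\widehat{\mathcal A}=\{k:\hat\omega_k\ge t_n\}$.

## 3 Theoretical properties

The first condition below is assumed throughout. The second is needed only for screening.

C1. $H$ is continuous, $H(0)=G(0)=1$, and on $[0,\tau)$ the function $H$ is strictly decreasing while $G$ is continuous and positive.

C2. $\min_{k\in\mathcal A}\nu_k\ge2cn^{-\alpha}$ for some $c>0$ and $\alpha\in[0,1)$.

Condition C1 allows complete data and an atom of $C$ at $\tau$. It requires neither densities nor a lower bound on $G$. Our main result is the following.

**Theorem 1** *Under C1, $m_{\rm rank}=3$ if censoring is proportional, and $m_{\rm rank}=4$ otherwise.*

*In the second case, for every $\varepsilon>0$ there is a uniformly distributed, non-null $Z$ for which the outcome and covariate patterns of three subjects are independent, and for which $(H(T),Z)$ has a smooth density between $1-\varepsilon$ and $1+\varepsilon$.*

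Without proportionality, therefore, no function of the three-subject pattern probabilities can separate every non-null covariate from continuous noise. Under proportionality, $\omega$ does so. To quantify the transition, define
$$e(t)=E\{\xi(t)\}=E\{(\kappa-D)I(t\le X<\tau)\},\qquad \rho=[E\{e(X)^2\}]^{1/2}.$$
The number $\rho$ depends only on $H$ and $G$, and it is zero under proportional censoring.

**Theorem 2** *Assume C1 and $\kappa>0$, and let $Z$ have any distribution.*

*(i) We have $\omega^{1/2}\ge(\kappa^3\nu/2)^{1/2}-\rho$. If the outcome and covariate patterns of three subjects are independent, then $\nu\le5\rho^2/\kappa^3$.*

*(ii) Under proportional censoring, $\omega\ge\kappa^3\nu/2$, and the following are equivalent: $Z$ is null; the two patterns of three subjects are independent; $\omega=0$.*

When covariate values are retained, a much larger class of censoring laws saves a subject.

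**Theorem 3** *Under C1, $m_{\rm val}=2$ if $G$ is strictly decreasing on $[0,\tau)$, and $m_{\rm val}=3$ otherwise. The same holds for vector covariates.*

In the first case the proof uses only whether the earlier member of a pair is a dropout. Such pairs are among those discarded as incomparable by the concordance index of Harrell et al. (1982). Table 1 collects the two classifications.

**Table 1** Number of subjects needed to characterize independence

| Censoring law on $[0,\tau)$ | $m_{\rm rank}$ | $m_{\rm val}$ |
|---|---|---|
| $G$ constant on some interval, including complete data | 4 | 3 |
| $G$ strictly decreasing, not a power of $H$ | 4 | 2 |
| $G=H^\beta$ with $\beta>0$ | 3 | 2 |

Finally, the three-subject utility has the sure screening property.

**Theorem 4** *There is a universal constant $K$ such that, under C1, for all $k$ and all $x>0$,*
$$P\big(|\hat\omega_k^{1/2}-\omega_k^{1/2}|\ge x\big)\le K\exp(-nx^2/K).$$
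*Suppose also that censoring is proportional and C2 holds, and take $t_n=\kappa^3cn^{-\alpha}/4$. Then*
$$P(\mathcal A\subseteq\widehat{\mathcal A})\ge1-K|\mathcal A|\exp(-nt_n/K).$$
*If moreover every inactive covariate is null, then $P(\widehat{\mathcal A}=\mathcal A)\ge1-Kp_n\exp(-nt_n/K)$.*

The exponent has order $n^{1-\alpha}$, compared with $n^{1-2\alpha}$ in Zhang et al. (2018). This gain comes from working with square roots and is not special to triples.

## 4 Examples

*Example 1* Let $T$ be standard exponential, $\tau=\infty$, and $f(u)=\cos2\pi u-5\cos4\pi u$. Give $(e^{-T},Z)$ the density $1-bf(v)f(u)$ on the unit square, with $b=16/841$. It is positive because $|f|\le6$.

This law is invariant under reflection of either coordinate. The joint law of the two orderings of three uncensored subjects is therefore determined by the probability that subject 1 is largest in both coordinates. With $g(u)=\int_0^uf$, that probability is
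$$\frac19-6b\Big(\int_0^1ug\,du\Big)^2+\frac32b^2\Big(\int_0^1g^2du\Big)^2.$$
The two integrals equal $1/(16\pi^2)$ and $29/(32\pi^2)$, so the probability is $1/9$, its value under independence. Complete triples cannot detect this dependence. After exponential censoring at any positive rate, Theorem 2 gives $\omega>0$.

There is no paradox here. The censored pattern is not a function of the uncensored pattern, because the censoring times supply reference points with which the failure times are compared.

*Example 2* Keep $T$ exponential, take $\tau<\infty$, and let $C=\widetilde C\wedge\tau$ with $\widetilde C$ uniform on $(0,\tau+2)$, the censoring design of Zhang et al. (2018). Then $m_{\rm rank}=4$ and $m_{\rm val}=2$. If instead every subject is guaranteed a positive minimum follow-up, then $G$ is constant near zero, and the numbers are 4 and 3.

## 5 Conclusion

The two survival curves in the censored cumulative residual can be dispensed with, at the level of triples, exactly under proportional censoring. This gives a new characterization of the Koziol–Green model, and a setting in which independence has a rank characterization of lower order than complete data permit.

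The results concern identification and screening rates, and we make no claim about finite-sample power. Completely random censoring is essential for $\omega$. If $\tau=\infty$ and, given $Z$, the times $C$ and $T$ are independent with $P(C>t\mid Z)=P(T>t\mid Z)^\beta$, then $D$ is independent of $(X,Z)$ and $\omega=0$ whatever the covariate effect.

## Appendix: Theoretic Proofs

Let $\Lambda=-\log G$, $A(t)=P(X\ge t)=H(t)G(t)$ and $W(t)=P(X\ge t,D=1)$. Integrals without limits are over $[0,\tau)$, and values at $\tau=\infty$ are limits. Conditioning on $C$ gives, for bounded measurable $\phi$,
$$E\{D\phi(X,Z)\}=\int E\{I(X\ge t)\phi(t,Z)\}\,d\Lambda(t).\tag{A.1}$$
In particular, $dW=-A\,d\Lambda$.

### Proof of Theorem 1

Three subjects suffice under proportional censoring by Theorem 2(ii), whose proof does not use Theorem 1. We show that four always suffice, that two never do, and that three fail without proportionality.

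*Step 1: four subjects suffice.* Král' and Pikhurko (2013) proved that a law on $[0,1]^2$ with uniform margins is uniform if four independent points from it induce a uniformly distributed permutation. Apply randomized probability integral transforms to $X$ and to $Z$, using independent randomizers. This breaks the ties in each ordering independently. If the two patterns of four subjects are independent, the induced permutation is uniform, so $X$ and $Z$ are independent. Since $P(X>t\mid Z)=G(t)P(T>t\mid Z)$ for $t<\tau$, the covariate is null.

*Step 2: a family of joint laws.* Call $s$ *admissible* if $s=\theta\circ H$, where $\theta$ is smooth with compact support in $(H(\tau),1)$, and $\int s\,dG=0$. If $G$ is constant on some open subinterval of $(0,\tau)$, fix one such interval $J$ and require also that $s$ be supported in $J$. We call this the *flat case*. Nonzero admissible functions always exist.

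Let $P_0$ be the law of the outcome $O$, which consists of $X$ and the status. For admissible $s$, define the signed measure
$$\eta_s(\cdot)=E\{\theta'(H(T))I(O\in\cdot)\}.$$
As $H(T)$ is uniform, $E\{\theta'(H(T))I(T>t)\}=s(t)$. Hence $\eta_s$ gives mass zero to each status, and
$$a(t):=\eta_s(X\ge t)=G(t)s(t),\qquad w(t):=\eta_s(X\ge t,D=1)=\int_0^ts\,dG.$$

Let $V$ be the linear span of $P_0$ and these measures. For $Q\in V$, let $\mu_Q$ be its total mass, $A_Q(t)=Q(X\ge t)$ and $W_Q(t)=Q(X\ge t,D=1)$. These functions are continuous and of bounded variation, and $dW_Q=-A_Q\,d\Lambda$. Their values at $0$ and $\tau$ are $\mu_Q$ times those of $A$ and $W$.

Take finitely many admissible $s_i=\theta_i\circ H$ and smooth $g_i$, compactly supported in $(0,1)$, with $g_i(1-u)=-g_i(u)$. Put $\gamma(u)=\sum_ig_i(u)\eta_{s_i}$. If
$$1+\sum_i\theta_i'(v)g_i'(u)\tag{A.2}$$
is positive, it is a density with uniform margins, and we assign it to $(H(T),Z)$. Then $O$ has conditional law $P_0+\gamma'(u)$ given $Z=u$, and $d(t,u)=\sum_is_i(t)g_i(u)$.

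This law is invariant under $Z\mapsto1-Z$. Given the outcome pattern of two subjects, both covariate orderings are therefore equally likely. A single small nonzero term in (A.2) shows that $m_{\rm rank}>2$.

*Step 3: reduction to seven forms.* For an outcome pattern $\sigma$ of three subjects, define a trilinear form on $V$ by
$$\Pi_\sigma(Q_1,Q_2,Q_3)=(Q_1\otimes Q_2\otimes Q_3)(\sigma).$$
Let the letters $x,y,z$ range over $\{\mu,A,W\}$, and write $x_i$ for $x_{Q_i}$, regarding $\mu_i$ as a constant function.

Integrate over the time of the subject in the middle of the ordering. The other two subjects contribute factors linear in their $\mu_i,A_i,W_i$. A pattern with at least two survivors gives a multiple of $\mu_1\mu_2\mu_3$. Thus $\Pi_\sigma$ is a linear combination of $\mu_1\mu_2\mu_3$ and of forms $\int x_iy_j\,dz_l$ with $\{i,j,l\}=\{1,2,3\}$.

Write $\equiv$ for equality modulo forms that are symmetric in all three arguments. After symmetrization in the last two arguments, each of the integrals is a multiple of one of
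$$[x|y,z]=\int(y_2z_3+z_2y_3)\,dx_1,\qquad\langle x|y,z\rangle=\int x_1(z_3\,dy_2+z_2\,dy_3).$$
Boundary terms are multiples of $\mu_1\mu_2\mu_3$, so integration by parts gives
$$[x|y,z]+\langle x|y,z\rangle+\langle x|z,y\rangle\equiv0.\tag{A.3}$$
Put $M_x=\int x_1A_2A_3\,d\Lambda$, which is finite because $A_Q/G$ is bounded. From $dW_i=-A_i\,d\Lambda$ we obtain
$$\langle x|W,A\rangle=-2M_x,\qquad\langle A|W,x\rangle=[W|A,x]\equiv M_x,\qquad M_A\equiv0.\tag{A.4}$$

Relation (A.3) expresses $\langle x|y,z\rangle$ through square brackets if $y=z$ or if one of $y,z$ is $\mu$. Together with (A.4), it does so also when $\{y,z\}=\{A,W\}$. Among the square brackets, $[\mu|y,z]=0$, and the same relations give
$$[x|\mu,\mu]\equiv[W|A,A]\equiv0,\qquad [W|A,\mu]\equiv-[A|W,\mu]\equiv M_\mu,\qquad[A|W,W]\equiv-2[W|W,A].$$
The remaining square brackets are $[A|A,x]$ and $[W|W,x]$. Consequently, every linear combination $\psi$ of the $\Pi_\sigma$, symmetrized in the last two arguments, satisfies
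$$\psi\equiv[A|A,\ b_0\mu+b_1A+b_2W]+[W|W,\ c_0\mu+c_1A+c_2W]+c_3M_\mu\tag{A.5}$$
for some constants. Let $\Psi$ be the finite-dimensional space of these $\psi$ modulo $\equiv$.

*Step 4: nondegeneracy.* For measures $\eta=\eta_s$ and $\tilde\eta=\eta_{\tilde s}$, define
$$L_\psi(\eta)=\psi(\eta,P_0,P_0)-\psi(P_0,\eta,P_0),\qquad R_\psi(\eta,\tilde\eta)=\psi(\eta,\tilde\eta,P_0)-\psi(\tilde\eta,\eta,P_0).$$
Both vanish on symmetric forms, so they are linear functionals of $\psi\in\Psi$. We claim that
$$\text{if censoring is not proportional and }L_\psi=R_\psi=0,\text{ then }\psi\equiv0.\tag{A.6}$$

Set $g=b_0+2b_1A+b_2W$ and $h=c_0+c_1A+2c_2W$. Substitution in (A.5), with $\mu_\eta=\mu_{\tilde\eta}=0$ and $\tilde a\,dw=a\,d\tilde w$, yields
$$R_\psi(\eta,\tilde\eta)=\int gG^2(\tilde s\,ds-s\,d\tilde s)+b_2\int A(\tilde w\,da-w\,d\tilde a)+\int h(\tilde w\,dw-w\,d\tilde w).\tag{A.7}$$

Take $s=\chi(H)\cos(NH)$ and $\tilde s=\chi(H)\sin(NH)$. Here $\chi$ is smooth with compact support in $(H(\tau),1)$, or in $H(J)$ in the flat case. Outside the flat case, make $s$ and $\tilde s$ admissible by subtracting bounded multiples of a fixed smooth, compactly supported function of $H$ with nonzero $dG$-integral. As $N\to\infty$,
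$$R_\psi(\eta,\tilde\eta)=-N\int gG^2\chi(H)^2\,dH+O(1).$$
Indeed, every other term has the form $\int f_1\,df_2$, where both functions are uniformly bounded and one has uniformly bounded variation. Such a term is bounded, either directly or after integration by parts. Since $\chi$ is arbitrary, $g=0$ on $(0,\tau)$, or on $J$ in the flat case.

In the flat case, $W$ is constant on $J$ and $A$ is not. Hence $b_1=0$ and $b_0+b_2W=0$ on $J$. Also $W_Q=\mu_QW$ everywhere, and $d\Lambda=0$ on $J$. The integrals in (A.5) therefore receive no contribution from $J$. Off $J$ we have $A_Q=\mu_QA$, so they are multiples of $\mu_1\mu_2\mu_3$. This proves (A.6) in the flat case.

Otherwise $G$ is strictly decreasing, and the functions $1,A,W$ are linearly independent. To see this, differentiate a relation $k_0+k_1A+k_2W=0$, divide by $A$ and integrate, which gives
$$k_1\log H+(k_1+k_2)\log G=0.$$
As censoring is not proportional, $k_1=k_2=0$, and then $k_0=0$. Thus $g=0$ forces $b_0=b_1=b_2=0$.

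Only the last integral in (A.7) remains, and it is continuous under uniform convergence of $s$ and $\tilde s$. Every continuous $s$ with compact support in $(0,\tau)$ and $\int s\,dG=0$ is a uniform limit of admissible functions. We may therefore take $s=\vartheta'(G)$, so that $w=\vartheta(G)$, for any smooth $\vartheta$ compactly supported in $(G(\tau),1)$. The choices $w=\chi(G)\cos G$ and $\tilde w=\chi(G)\sin G$ give $\int h\chi(G)^2dG=0$ for every such $\chi$. Hence $h=0$ and $c_0=c_1=c_2=0$.

Finally, $\psi\equiv c_3M_\mu$ gives $L_\psi(\eta_s)=c_3\int sA\,dG$. This vanishes whenever $\int s\,dG=0$, and $A$ is not constant, so $c_3=0$. This proves (A.6).

*Step 5: construction.* Assume that censoring is not proportional. For $\gamma$ as in Step 2, put $\Gamma(u)=uP_0+\gamma(u)$ and
$$\Phi_\gamma(\psi)=\int_0^1\psi(\Gamma',\Gamma,\Gamma)\,du-\tfrac13\psi(P_0,P_0,P_0).$$
Since $\Gamma(0)=0$ and $\Gamma(1)=P_0$, this vanishes on symmetric forms. Thus $\Phi_\gamma$ belongs to the dual space $\Psi^*$.

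It suffices to find $\gamma\ne0$ with $\Phi_\gamma=0$ and with (A.2) close to one. Indeed, $\Phi_\gamma=0$ says that $P(\sigma,\ Z_1\text{ is largest})=P(\sigma)/3$ for every $\sigma$. By relabelling, the same holds for $Z_2$ and $Z_3$. By reflection, $P(\sigma,Z_i<Z_j<Z_l)$ depends only on the middle index $j$; call it $p_j$. Then $p_i+p_j=P(\sigma)/3$ for all $i\ne j$, so every $p_j$ equals $P(\sigma)/6$, and the two patterns are independent.

Expand $\Phi_\gamma$ and integrate by parts, using
$$2\psi(\gamma',\gamma,P_0)=R_\psi(\gamma',\gamma)+\frac{d}{du}\psi(\gamma,\gamma,P_0).$$
Both $L_\psi(\gamma)$ and $R_\psi(\gamma',\gamma)$ are odd about $u=1/2$, so
$$\Phi_\gamma(\psi)=\int_0^{1/2}(1-2u)\{2L_\psi(\gamma)-R_\psi(\gamma',\gamma)\}\,du+\int_0^1\{\psi(P_0+\gamma',\gamma,\gamma)-\psi(\gamma,\gamma,P_0)\}\,du.\tag{A.8}$$
We make the first integral dominate by using rapid oscillations, a device from geometric control theory (see Liu 1997).

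By (A.6), $\Psi^*$ has a basis $f_1,\dots,f_\ell$ in which each $f_j$ is either $\psi\mapsto L_\psi(\eta_j)$ or $\psi\mapsto R_\psi(\eta_j,\tilde\eta_j)$. Choose nonzero, nonnegative smooth functions $\phi_0,\dots,\phi_\ell$ with disjoint compact supports in $(0,1/2)$, and an admissible $s_0\ne0$. For $\lambda\in[-1,1]^\ell$, put
$$\gamma_j(u)=\begin{cases}N^{-1}\lambda_j\phi_j(u)\eta_j,&f_j\text{ of type }L,\\ N^{-1}\phi_j(u)\{\cos(Nu)\eta_j+\lambda_j\sin(Nu)\tilde\eta_j\},&f_j\text{ of type }R.\end{cases}$$
Let $\gamma=N^{-2}\phi_0\eta_{s_0}+\sum_{j\ge1}\gamma_j$ on $[0,1/2]$, extended by $\gamma(1-u)=-\gamma(u)$. Fix the $\phi_j$ so small that (A.2) is within $\min(\varepsilon,1/2)$ of one for all $\lambda$ and all large $N$.

The coefficients of $\gamma$ are $O(N^{-1})$ and those of $\gamma'$ are $O(1)$, uniformly in $\lambda$. The second integral in (A.8) is therefore $O(N^{-2})$, as is the contribution of $\phi_0$ to the first. For a term of type $L$, $R_\psi(\gamma_j',\gamma_j)=0$ by antisymmetry. For a term of type $R$, the integral involving $L_\psi(\gamma_j)$ is $O(N^{-2})$ by integration by parts, while
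$$R_\psi(\gamma_j',\gamma_j)=-N^{-1}\lambda_j\phi_j^2\,R_\psi(\eta_j,\tilde\eta_j).$$
It follows that
$$N\Phi_\gamma=\sum_{j=1}^\ell\{\delta_j\lambda_j+\epsilon_j(\lambda)\}f_j.$$
Here $\delta_j>0$ equals $2\int_0^{1/2}(1-2u)\phi_j\,du$ or $\int_0^{1/2}(1-2u)\phi_j^2\,du$, according to the type. The $\epsilon_j$ are continuous and uniformly $O(N^{-1})$.

For large $N$, the map $\lambda\mapsto(-\epsilon_j(\lambda)/\delta_j)_j$ sends $[-1,1]^\ell$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_\gamma=0$. If $\ell=0$, there is nothing to solve. On the support of $\phi_0$ we have $d(t,u)=N^{-2}s_0(t)\phi_0(u)$, so $Z$ is not null. □

### Proof of Theorem 2

In this proof let
$$a(t,z)=\mathrm{Cov}\{I(X\ge t),I(Z<z)\}=G(t)d(t,z),\qquad w(t,z)=\mathrm{Cov}\{DI(X\ge t),I(Z<z)\},$$
and $v=\kappa a-w$. Then $r(t,z)=v(t,z)+e(t)P(Z<z)$. Functions written without arguments are evaluated at $(X,Z)$. Put $\|f\|^2=E\{f(0,Z)^2\}+E(f^2)$, so that $\omega=\|r\|^2$. Since $e(0)=0$, we have $\|r-v\|\le\rho$.

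By (A.1), $w(t,z)=\int_t^\tau a(u,z)\,d\Lambda(u)$. Therefore
$$w(X,Z)^2=w(0,Z)^2-2\int I(X\ge t)\,w(t,Z)a(t,Z)\,d\Lambda(t).$$
Taking expectations and applying (A.1) again gives $E(w^2)=E\{w(0,Z)^2\}-2E(Daw)$. Expand $E(Dv^2)$ and use $v(0,z)=-w(0,z)$. This yields the identity
$$\kappa E\{v(0,Z)^2\}+E(Dv^2)=\kappa^2E(Da^2)+E\{(D+\kappa)w^2\}.\tag{A.9}$$
As $\kappa\le1$, we have $\kappa w^2+v^2\ge\kappa(w+v)^2/2=\kappa^3a^2/2$. Hence
$$\|v\|^2\ge\kappa^2E(Da^2)+E\{(1-D)(\kappa w^2+v^2)\}\ge\kappa^3E(a^2)/2=\kappa^3\nu/2.\tag{A.10}$$
The first claim of (i) follows from the triangle inequality.

If the two patterns of three subjects are independent, then (1) factorizes:
$$\omega=\rho^2P(Z_1<Z_3,Z_2<Z_3)\le\rho^2/3.\tag{A.11}$$
Thus $\|v\|^2\le(1+3^{-1/2})^2\rho^2\le5\rho^2/2$, and (A.10) completes the proof of (i).

Under proportional censoring, $dW=\{\beta/(1+\beta)\}\,dA$. Hence $\kappa=\beta/(1+\beta)$ and $e=0$, so $r=v$ and $\omega\ge\kappa^3\nu/2$. A null covariate is independent of $O$, so it has independent patterns. Independent patterns give $\omega=0$ by (A.11). It remains to show that $\omega=0$ implies that $Z$ is null.

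We use an elementary fact about laws $Q$ and $F$ on the line. Write $Q^-(z)=Q((-\infty,z))$, and similarly $F^-$. Then
$$Q^-=F^-\ \ Q\text{-almost everywhere}\quad\Longrightarrow\quad Q^-\ge F^-\text{ everywhere}.\tag{A.12}$$
Indeed, for $Y\sim Q$ we have $P\{Q^-(Y)<u\}\ge u$ for all $u\in[0,1]$. Taking $u=F^-(z)$ gives
$$F^-(z)\le P\{F^-(Y)<F^-(z)\}\le P(Y<z).$$

Let $F$ be the law of $Z$ and $Q_t$ its law given $X\ge t$, so that $a(t,\cdot)=A(t)(Q_t^--F^-)$. If $\omega=0$, then $w(0,Z)=0$ almost surely, and $E(Da^2)=0$ by (A.9). By (A.1), for $\Lambda$-almost every $t$, the function $a(t,\cdot)$ vanishes $Q_t$-almost everywhere. By (A.12), it is then nonnegative everywhere.

Now $0=E\{w(0,Z)\}=\int E\{a(t,Z)\}\,d\Lambda(t)$. So for $\Lambda$-almost every $t$, the function $a(t,\cdot)$ also vanishes $F$-almost everywhere. Applying (A.12) with the two laws interchanged gives $a(t,\cdot)=0$. These $t$ are dense in $[0,\tau)$ because $G$ is strictly decreasing. By continuity in $t$, $d(t,z)=0$ for all $t<\tau$ and all $z$, so $Z$ is null. □

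### Proof of Theorem 3

For a Borel set $B$, put $\zeta=I(Z\in B)-P(Z\in B)$ and $d_B(t)=E\{\zeta I(T>t)\}$. The function $d_B$ is continuous, and $Z$ is null exactly when every $d_B$ vanishes on $[0,\tau)$. Conditioning on $X_3$ in the first line below, and on $C_1\wedge C_2$ in the second, gives
$$E\{\zeta_1\zeta_2I(X_1\wedge X_2\ge X_3)\}=E\{G(X)^2d_B(X)^2\},$$
$$E\{\zeta_1\zeta_2I(C_1\wedge C_2<T_1\wedge T_2\wedge\tau)\}=\int d_B^2\,d(1-G^2).$$
Both indicators are functions of outcome patterns; the second says that the earlier subject is a dropout. Each left side therefore vanishes when the corresponding pattern is independent of the covariate values.

The first identity, which is the argument of Lehmann (1951), gives $m_{\rm val}\le3$, because $X$ has full support on $[0,\tau)$. The second gives $m_{\rm val}\le2$ when $G$ is strictly decreasing. Under (A.2) the status is independent of $Z$, so $m_{\rm val}>1$.

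In the flat case, use (A.2) with a single admissible $s\ne0$ satisfying $\int s\,dH=0$. Given $(Z_1,Z_2)$, the outcomes have laws $P_0+k_i\eta_s$ for some numbers $k_1,k_2$. Their pattern probabilities are affine combinations of the forms $\int x_i\,dy_j$ with $\{i,j\}=\{1,2\}$. Here $w=0$, the function $a=Gs$ is supported in $J$, and
$$\int da=\int a\,dW=\int W\,da=\int a\,dA=\int A\,da=\int a\,da=0.$$
So these probabilities do not depend on $(k_1,k_2)$, and $m_{\rm val}>2$. □

### Proof of Theorem 4

Drop the index $k$. Let $\Delta_n$ be the largest difference between empirical and true probabilities over the events $\{X\ge t,Z<z\}$ and $\{D=1,X\ge t,Z<z\}$, with $z=\infty$ allowed. By Kiefer (1961), an empirical distribution function in a fixed dimension deviates uniformly by at least $x$ with probability at most $K_0e^{-nx^2}$, where $K_0$ depends only on the dimension. Applied to $(-D,-X,Z)$, this bounds $P(\Delta_n\ge x)$.

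Write
$$r(t,z)=\kappa\{P(X\ge t,Z<z)-qP(Z<z)\}-P(D=1,X\ge t,Z<z).$$
The term in braces has absolute value at most $1-q$, and it is estimated with error at most $3\Delta_n$. Also $(1-q)|\hat\kappa-\kappa|\le2\Delta_n$. Hence $\sup|\hat r-r|\le6\Delta_n$. If $\tilde\omega$ denotes $\hat\omega$ with $r$ in place of $\hat r$, the triangle inequality gives
$$|\hat\omega^{1/2}-\tilde\omega^{1/2}|\le6\sqrt2\,\Delta_n.$$

Since $|\xi|\le1$, the variable $\tilde\omega$ is an average of independent variables in $[0,2]$ with mean $\omega$ and variance at most $2\omega$. The event $|\tilde\omega^{1/2}-\omega^{1/2}|\ge x$ implies $|\tilde\omega-\omega|\ge y$, where $y=x\max(x,\omega^{1/2})$. By Bernstein's inequality, its probability is at most
$$2\exp\{-ny^2/(4\omega+4y/3)\}\le2\exp(-3nx^2/16).$$
Combining the two bounds proves the first assertion.

By Theorem 2(ii) and C2, $\omega_k\ge4t_n$ for active covariates, while $\omega_k=0$ for null ones. The remaining assertions follow from a union bound with $x=t_n^{1/2}$. □
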